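\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HC}{H_{\mathbb{C}}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\seg}{\mathcal{N}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\Kf}{K_{\mathrm{f}}}
\newcommand{\KfT}{K_{\mathrm{f},T}}
\newcommand{\Kt}{K_{\mathrm{t}}}
\newcommand{\ET}{\hat E^{(T)}}
\newcommand{\WT}{W^{(T)}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\snorm}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
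\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\cov}{cov}

\begin{document}

\title[Asymptotic normality of local spectral estimators]{A short proof of the
central limit theorem for spectral estimators of locally stationary functional
time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The theory of locally stationary functional time series of van Delft and Eichler
leads up to a central limit theorem for a kernel estimator of the time-varying
spectral density operator. We give a short proof. One variance inequality reduces
the estimator to that of the underlying white noise and also yields tightness; the
cumulants of the latter estimator are bounded by summing along a tree. For
Hilbert--Schmidt transfer operators we obtain the theorem as stated. For transfer
operators that are only bounded, we show by an example that the stated theorem is
false. In that case we prove convergence of the finite-dimensional distributions
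under the original assumptions, and weak convergence when the fourth-order
cumulants of the noise are summable in trace norm.
\end{abstract}

\maketitle

\section{Introduction}

The second-order dynamics of a stationary sequence of random curves are described
by its spectral density operator. Confidence statements about this operator require
the limiting distribution of an estimator, regarded as a random element of a
function space. \citet{PT2013} derived this distribution for the smoothed
periodogram by extending the cumulant approach of \citet{Brillinger}. For series
whose dynamics drift over time, \citet{vDE2018} carried the local stationarity of
\citet{Dahlhaus1997} over to functional data. Their final result, the weak
convergence theorem of their section 5.3, asserts that a smoothed and tapered local
periodogram is asymptotically Gaussian in $L^2_{\mathbb C}([0,1]^2)$.

The original proof is set in the frequency domain. It constructs cumulant spectra of
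all orders, expands the covariance of the local periodogram and then that of its
smoothed version, bounds the higher cumulants by a calculus of $L$-functions, and
appeals to a criterion of \citet{CK1986}. Later work has dealt with other classes of
processes. \citet{vD2020} and \citet{vDD2024} use martingale approximations for
causal functions of independent variables, and \citet{KSH2023} compute all moments
of a lag window estimator for stationary Gaussian processes. These results require
structure that cumulant conditions do not provide.

The aim of this paper is to give an elementary proof in the original setting. We
bound the variance of an arbitrary quadratic form in the noise by the $L^2$-norm of
its coefficients. This allows us to replace the transfer operator by a constant at
the outset, and it also gives tightness. What remains is a quadratic form in white
noise with scalar weights, for which one counting argument treats the cumulants of
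all orders, including the second. Higher order spectra, periodogram expansions and
$L$-functions are not needed. Apart from the stochastic integral that defines the
model, the probabilistic tools are the product theorem for cumulants, the method of
moments and Prokhorov's theorem.

The theorem needs one correction. \citet{vDE2018} admit transfer operators that are
Hilbert--Schmidt ($p=2$) or merely bounded ($p=\infty$). For $p=2$ we prove their
statement in full. For $p=\infty$ it cannot be proved, since we construct a process
that meets all their assumptions and for which the normalized estimator is not
tight. We are not aware of an earlier example of this kind. Tightness is the only
thing that can fail, and we establish it under a condition on fourth-order cumulants
that holds automatically for independent noise.

Several of the ideas are classical. Passing from a linear process to its innovations
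is known as Bartlett's approximation; see \citet{BGK2007} and \citet{GK2013} for
variance bounds in the scalar stationary case and for its history. Summation by parts
in time direction is used by \citet{Dahlhaus1997} and \citet{vDE2018}. Spanning trees
are a standard device for bounding cumulants \citep[e.g.,][]{Feray2018}. Our tightness
criterion, and the use of trace norm conditions to verify it, follow \citet{PT2013}.

Section \ref{sec:setting} fixes notation and assumptions. Section \ref{sec:est}
contains the steps of the argument and the central limit theorem, and section
\ref{sec:counter} the counterexample. The lemmas and propositions are proved in the
Appendix.

\section{Locally stationary functional time series}\label{sec:setting}

\subsection{Notation and terminology}

Let $H=L^2([0,1])$, $\HC=L^2_{\mathbb C}([0,1])$ and $\HH=L^2_{\mathbb C}([0,1]^2)$.
All $L^2$-norms are written $\norm{\cdot}_2$, and inner products are linear in the
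first argument. The Schatten class $S_p$ has norm $\snorm{\cdot}_p$, so that
$p=1,2,\infty$ give the trace, Hilbert--Schmidt and operator norm. We write
$A^\dagger$ for the adjoint of $A$ and $|A|=(A^\dagger A)^{1/2}$. Tensor products are
bilinear: $(x\otimes y)(\tau,\sigma)=x(\tau)y(\sigma)$ and
$(A\otimes B)(x\otimes y)=Ax\otimes By$. Recall that
$\snorm{A\otimes B}_p=\snorm{A}_p\snorm{B}_p$. We fix an orthonormal basis
$\{\psi_m\}$ of $\HC$ and put $\psi_{mn}=\psi_m\otimes\psi_n$. Further,
$\Pi=[-\pi,\pi]$, $\eta$ is the indicator function of $2\pi\Z$, and $C$ is a generic
constant that does not depend on $T$.

Let $\{\varepsilon_t\}_{t\in\Z}$ be white noise in $H$, that is, a centered and
uncorrelated sequence with common covariance operator $\C\in S_1$, and let
$\varepsilon_t=\int_\Pi e^{\im\lambda t}dZ_\lambda$ be its spectral representation.
For bounded and strongly measurable $U:\Pi\to S_\infty(\HC)$, the integral
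$\int U\,dZ$ is defined as usual by extension from step functions, under the isometry
\begin{equation}\label{eq:iso}
\E\Big\|\int_\Pi U_\lambda\,dZ_\lambda\Big\|_2^2
=\frac1{2\pi}\int_\Pi\snorm{U_\lambda\,\C^{1/2}}_2^2\,d\lambda .
\end{equation}
The cumulant tensor $\cum(Y_1,\dots,Y_k)$ of random elements of $H$ is the element of
$L^2([0,1]^k)$ with values $\cum(Y_1(\tau_1),\dots,Y_k(\tau_k))$. For $k=4$ we also
view it as an operator on $\HH$, by integration over the last two arguments. Its
Hilbert--Schmidt norm is then its $L^2$-norm.

\subsection{Assumptions}

Let $p=2$ or $p=\infty$. The estimator will depend on a taper $h$, a kernel $\Kf$, an
even segment length $N=N_T$ and a frequency bandwidth $b=b_T$.

\begin{itemize}
\item[(H1)] The $H$-valued observations are
$X_{t,T}=\int_\Pi e^{\im\lambda t}\A^{(T)}_{t,\lambda}\,dZ_\lambda$, $1\le t\le T$, with
strongly measurable transfer operators $\A^{(T)}_{t,\cdot}:\Pi\to S_p(\HC)$.
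\item[(H2)] For some Lipschitz function $\A:[0,1]\times\Pi\to S_p(\HC)$,
\[
\sup_{t,\lambda}\snorm{\A^{(T)}_{t,\lambda}-\A_{t/T,\lambda}}_p=O(1/T).
\]
\item[(H3)] For every $k\ge2$ we have $\E\norm{\varepsilon_t}_2^k<\infty$, the tensors
$\C_{t_1,\dots,t_{k-1}}=\cum(\varepsilon_{t+t_1},\dots,\varepsilon_{t+t_{k-1}},\varepsilon_t)$
do not depend on $t$, and $\sum_{\ell\in\Z^{k-1}}\norm{\C_\ell}_2<\infty$.
\item[(H4)] The functions $h$ and $\Kf$ are nonnegative, have bounded variation and
vanish outside $[0,1]$ and $[-1,1]$, respectively. Moreover, $\int h^2>0$, $\Kf$ is
even and $\int\Kf=1$.
\item[(H5)] As $T\to\infty$, we have $b\to0$, $N/T\to0$ and $Nb\to\infty$.
\end{itemize}

These conditions follow from assumptions (A1), (A2) and (A4)--(A8) of \citet{vDE2018},
under which their theorem is stated; in their notation $b=b_{\mathrm f,T}$ and
$N=b_{\mathrm t,T}T$. We do not need their second derivatives of $\A$, the symmetry of
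$h$, or the condition $b\log N\to0$.

We use the customary conventions at the boundaries. For $t<1$ and $t>T$, the process is
continued with the transfer operators $\A^{(T)}_{1,\cdot}$ and $\A^{(T)}_{T,\cdot}$.
Frequencies are read modulo $2\pi$: the scaled kernel is extended periodically, and
$\A_{u,-\pi}=\A_{u,\pi}$ is understood if we estimate at frequency $\pm\pi$. For
$0<u<1$ and $|\omega|<\pi$ these conventions play no role.

For part of the results in the case $p=\infty$ we require in addition
\begin{equation}\label{eq:T}
\sum_{\ell\in\Z^3}\snorm{\C_\ell}_1<\infty. \tag{T}
\end{equation}

\section{Estimation}\label{sec:est}

Throughout this section (H1)--(H5) are in force, $u\in[0,1]$ is fixed and $T$ is large.
The object to be estimated is the time-varying spectral density operator
\[
\F_{u,\omega}=\frac1{2\pi}\,\A_{u,\omega}\,\C\,\A_{u,\omega}^\dagger .
\]

\subsection{The estimator as a quadratic form}

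Let $t_0=\lfloor uT\rfloor-N/2+1$ and $\seg=\{t_0,\dots,t_0+N-1\}$. Put
$h_t=h((t-t_0)/N)$ for $t\in\seg$ and $h_t=0$ otherwise. With
$D_\lambda=\sum_th_tX_{t,T}\,e^{-\im\lambda(t-t_0)}$ and $\KfT=b^{-1}\Kf(\cdot/b)$, the
estimator of the kernel of $\F_{u,\omega}$ and its normalized version are
\[
\hat f^{(T)}_{u,\omega}
=\int_\Pi\KfT(\omega-\lambda)\,\frac{D_\lambda\otimes D_{-\lambda}}{2\pi\sum_rh_r^2}\,d\lambda,
\qquad
\ET_{u,\omega}=\sqrt{Nb}\,\big(\hat f^{(T)}_{u,\omega}-\E\hat f^{(T)}_{u,\omega}\big).
\]
The taper induces the kernel $\Kt(x)=h(x+\frac12)^2/\int h^2$ in time direction. Let
$w(y)=\int\Kf(x)e^{\im xy}dx$, which is real and even. Integrating over $\lambda$ gives
\begin{equation}\label{eq:qf}
\sqrt{Nb}\,\hat f^{(T)}_{u,\omega}=\sum_{s,t}a^\omega_{st}\,X_{s,T}\otimes X_{t,T},
\qquad
a^\omega_{st}=\frac{\sqrt{Nb}\;h_sh_t}{2\pi\sum_rh_r^2}\,w\big(b(s-t)\big)\,e^{-\im\omega(s-t)} .
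\end{equation}
Note that $a^\omega_{ts}=\overline{a^\omega_{st}}=a^{-\omega}_{st}$. The taper and the
kernel enter the proof only through the following properties of these weights.

\begin{lemma}\label{lem:weights}
For fixed $\omega,\omega'\in\Pi$,
\begin{itemize}
\item[(i)] $\max_{s,t}|a^\omega_{st}|\le C\sqrt{b/N}$ and
$\max_s\sum_t|a^\omega_{st}|\le C\sqrt{b/N}\;b^{-1}\log(Nb)$;
\item[(ii)] $\sum_{s,t}a^\omega_{st}\,\overline{a^{\omega'}_{st}}\to
(2\pi)^{-1}\norm{\Kt}_2^2\,\norm{\Kf}_2^2\,\eta(\omega-\omega')$, and hence
$\sum_{s,t}|a^\omega_{st}|^2\le C$;
\item[(iii)] $\sum_{s,t}|a^\omega_{s-1,t}-e^{\im\omega}a^\omega_{st}|^2\le C\,(N^{-1}+b^2)$.
\end{itemize}
\end{lemma}

\subsection{Reduction to white noise}

For finitely many bounded and strongly measurable $U_i,V_i:\Pi\to S_\infty(\HC)$,
consider the quadratic form $Q$ and its \emph{symbol} $G$, given by
\begin{equation}\label{eq:Q}
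Q=\sum_i\int_\Pi U_{i,\lambda}\,dZ_\lambda\otimes\int_\Pi V_{i,\mu}\,dZ_\mu,
\qquad
G_{\lambda,\mu}=\sum_iU_{i,\lambda}\otimes V_{i,\mu}.
\end{equation}
We measure symbols by
$\norm{G}_{(p)}^2=(2\pi)^{-2}\int_{\Pi^2}\snorm{G_{\lambda,\mu}}_p^2\,d\lambda\,d\mu$.

\begin{lemma}[Variance inequality]\label{lem:var}
There is a bounded operator $R$ on $\HH$, depending only on the law of the noise, such
that for all $Q$ as in \eqref{eq:Q} and all $\phi\in\HH$
\begin{equation}\label{eq:var}
\E\big|\ip{Q-\E Q}{\phi}\big|^2
\le\frac1{(2\pi)^2}\int_{\Pi^2}\norm{R\,G_{\lambda,\mu}^\dagger\,\phi}_2^2\,d\lambda\,d\mu .
\end{equation}
Under \eqref{eq:T}, the operator $R$ is Hilbert--Schmidt.
\end{lemma}

The right-hand side of \eqref{eq:var} is at most $C\norm{G}_{(p)}^2\norm{\phi}_2^2$.
Suppose now that $p=2$ or that \eqref{eq:T} holds. Since the Hilbert--Schmidt norm of a
product is bounded by that of one factor times the operator norm of the other, we have
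\begin{equation}\label{eq:ideal}
\sum_{m,n}\norm{R\,B^\dagger\psi_{mn}}_2^2=\snorm{R\,B^\dagger}_2^2\le C\,\snorm{B}_p^2,
\qquad B\in S_p(\HH).
\end{equation}
Summing \eqref{eq:var} over the basis then yields
$\E\norm{Q-\E Q}_2^2\le C\norm{G}_{(p)}^2$.

Two centered quadratic forms are therefore close as soon as their symbols are. We use
this to compare $\ET_{u,\omega}$ with the same statistic computed from the noise,
\[
\WT_\omega=\sum_{s,t}a^\omega_{st}\,\zeta_{st},
\qquad
\zeta_{st}=\varepsilon_s\otimes\varepsilon_t-\E(\varepsilon_s\otimes\varepsilon_t).
\]

\begin{proposition}\label{prop:reduce}
Let $\delta_T=N/T+N^{-1/2}+b$ and write
\[
\ET_{u,\omega}=(\A_{u,\omega}\otimes\A_{u,-\omega})\,\WT_\omega+r^{(T)}_{u,\omega}.
\]
Then $\E|\ip{r^{(T)}_{u,\omega}}{\phi}|^2=O(\delta_T^2)$ for every $\phi\in\HH$. If $p=2$
or \eqref{eq:T} holds, then also $\E\norm{r^{(T)}_{u,\omega}}_2^2=O(\delta_T^2)$.
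\end{proposition}

\subsection{Weak convergence}

It remains to find the limit of the white noise statistic.

\begin{proposition}\label{prop:noise}
Any finite collection of variables $\ip{\WT_\omega}{x\otimes y}$, with $\omega\in\Pi$ and
$x,y\in\HC$, converges in distribution to a centered vector with jointly Gaussian real
and imaginary parts. The limits of $\ip{\WT_\omega}{x\otimes y}$ and
$\ip{\WT_{\omega'}}{x'\otimes y'}$ have covariance
\begin{equation}\label{eq:covW}
\frac{\norm{\Kt}_2^2\norm{\Kf}_2^2}{2\pi}
\Big[\eta(\omega-\omega')\ip{\C x'}{x}\ip{\C y'}{y}
+\eta(\omega+\omega')\ip{\C y'}{x}\ip{\C x'}{y}\Big].
\end{equation}
\end{proposition}

\begin{theorem}[Weak convergence]\label{thm:clt}
Suppose that {\rm(H1)--(H5)} hold with $p=2$ or $p=\infty$, and let $u\in[0,1]$ and
$\omega_1,\dots,\omega_J\in\Pi$.
\begin{itemize}
\item[(i)] The finite-dimensional distributions of the array
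$\big(\ip{\ET_{u,\omega_j}}{\psi_{mn}}\big)_{j,m,n}$ converge to those of a centered
Gaussian array $\big(E_{u,\omega_j}(\psi_{mn})\big)_{j,m,n}$ with
\begin{equation}\label{eq:cov}
\begin{split}
\cov\big(&E_{u,\omega_i}(\psi_{mn}),E_{u,\omega_j}(\psi_{m'n'})\big)\\
&=2\pi\norm{\Kt}_2^2\norm{\Kf}_2^2\Big[
\eta(\omega_i-\omega_j)\ip{\F_{u,\omega_i}\psi_{m'}}{\psi_m}\ip{\F_{u,-\omega_i}\psi_{n'}}{\psi_n}\\
&\hspace{8em}
+\eta(\omega_i+\omega_j)\ip{\F_{u,\omega_i}\psi_{n'}}{\psi_m}\ip{\F_{u,-\omega_i}\psi_{m'}}{\psi_n}\Big].
\end{split}
\end{equation}
\item[(ii)] If $p=2$, or if $p=\infty$ and \eqref{eq:T} holds, then
\[
\big(\ET_{u,\omega_j}\big)_{j=1,\dots,J}\overset{\mathcal D}{\longrightarrow}
\big(E_{u,\omega_j}\big)_{j=1,\dots,J}\qquad\text{in }\HH^J,
\]
where the $E_{u,\omega_j}$ are jointly Gaussian elements of $\HH$ whose coordinates form
the array in {\rm(i)}.
\end{itemize}
\end{theorem}

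\begin{proof}
Put $B_\omega=\A_{u,\omega}\otimes\A_{u,-\omega}$. By Proposition \ref{prop:reduce}, we may
replace $\ET_{u,\omega}$ by $B_\omega\WT_\omega$ in both parts. Since
\[
\ip{B_\omega\WT_\omega}{\psi_{mn}}
=\ip{\WT_\omega}{\A_{u,\omega}^\dagger\psi_m\otimes\A_{u,-\omega}^\dagger\psi_n},
\]
part (i) follows from Proposition \ref{prop:noise}, where
$\A_{u,\omega}\C\A_{u,\omega}^\dagger=2\pi\F_{u,\omega}$ turns \eqref{eq:covW} into
\eqref{eq:cov}.

For (ii), observe that $B_\omega\WT_\omega$ is a centered quadratic form with symbol
$\sum_{s,t}a^\omega_{st}e^{\im(s\lambda+t\mu)}B_\omega$. By \eqref{eq:var}, Parseval's
identity and Lemma \ref{lem:weights}(ii),
\[
\E\big|\ip{B_\omega\WT_\omega}{\psi_{mn}}\big|^2
\le C\,\norm{R\,B_\omega^\dagger\psi_{mn}}_2^2=:\beta_{mn}.
\]
The $\beta_{mn}$ do not depend on $T$ and are summable by \eqref{eq:ideal}. Choose
$\gamma_{mn}\ge1$ with $\gamma_{mn}\to\infty$ as $m+n\to\infty$ and
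$\sum\gamma_{mn}\beta_{mn}<\infty$. The set
$\{f\in\HH:\sum\gamma_{mn}|\ip{f}{\psi_{mn}}|^2\le M\}$ is compact, and by Markov's
inequality it contains $B_\omega\WT_\omega$ with probability at least $1-C/M$. Hence each
of the $J$ components is tight. By (i), all subsequential limits have the same Gaussian
coordinates and thus the same Gaussian law. Prokhorov's theorem completes the proof.
\end{proof}

\begin{remark}
Identity \eqref{eq:four} below shows that each $\C_\ell$, $\ell\in\Z^3$, differs from a
cross-covariance operator by trace-class terms and so is trace-class. Condition
\eqref{eq:T} therefore holds whenever the noise in (H3) is independent or $m$-dependent.
Note also that, by part (i), the conclusion of part (ii) holds under (H1)--(H5) if and
only if the sequences $\ET_{u,\omega_j}$ are tight.
\end{remark}

\section{A counterexample for bounded transfer operators}\label{sec:counter}

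We now show that \eqref{eq:T} cannot simply be omitted when $p=\infty$. We take all
transfer operators equal to the identity, so that $X_{t,T}=\varepsilon_t$. The assumptions
of \citet{vDE2018} on the transfer operators then hold trivially, and their assumption on
the noise is (H3).

\begin{proposition}\label{prop:counter}
Let $h$, $\Kf$, $N$ and $b$ satisfy {\rm(H4)} and {\rm(H5)}. There exist a bounded,
strictly stationary white noise in $H$ that satisfies {\rm(H3)} and a sequence
$T_n\to\infty$ such that, for $X_{t,T}=\varepsilon_t$ and all $u$ and $\omega$,
\[
\norm{\hat E^{(T_n)}_{u,\omega}}_2\to\infty\qquad\text{in probability.}
\]
\end{proposition}

The building block is a sequence of random signs times a unit vector, which is drawn from
a very large orthonormal set and is redrawn only rarely. The size of the set makes all
cumulant tensors small in $L^2$. A segment of the data, however, typically sees just one
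of the vectors, so that the estimator stays far from its mean.

The example also locates the gap in the original proof. There,
$\E\norm{\ET_{u,\omega}}_2^2$ is controlled through the Hilbert--Schmidt norm of the
covariance operator of the estimator, whereas it is the trace of the covariance operator
of $\ET_{u,\omega}$.

\section{Concluding remarks}

To first order, the fluctuations of the local spectral estimator are those of the white
noise estimator, transformed by the fixed operator $\A_{u,\omega}\otimes\A_{u,-\omega}$.
This explains the form of the covariance \eqref{eq:cov} and separates the nonstationarity
from the cumulant calculations. The infinite dimension matters only in \eqref{eq:ideal},
where either the transfer operator or the noise has to supply a Hilbert--Schmidt factor.
Proposition \ref{prop:counter} shows that weak convergence may fail if neither does.

\appendix
\section{Proofs}

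\subsection{Proofs of section \ref{sec:est}}

\begin{proof}[Proof of Lemma \ref{lem:weights}]
The functions $\Kf(x)$ and $x\Kf(x)$ have compact support and bounded variation, so
integration by parts gives
\begin{equation}\label{eq:w}
|w(y)|+|w'(y)|\le C\,(1+|y|)^{-1}.
\end{equation}
As $h$ has bounded variation, $\sum_t|h_t-h_{t-1}|\le C$ and $N^{-1}\sum_th_t^k\to\int h^k$.

(i) By \eqref{eq:qf} and \eqref{eq:w}, $|a^\omega_{st}|\le C\sqrt{b/N}\,(1+b|s-t|)^{-1}$.
Moreover, $\sum_{|r|<N}(1+b|r|)^{-1}\le1+2b^{-1}\log(1+Nb)$.

(ii) With $\rho_r=N^{-1}\sum_th_t^2h_{t+r}^2$, the sum equals
\[
\Big(\frac{N}{2\pi\sum_th_t^2}\Big)^2\;b\sum_{r\in\Z}\rho_r\,w(br)^2e^{-\im(\omega-\omega')r}.
\]
We have $|\rho_r-\rho_0|\le C\min(|r|/N,1)\le C(|r|/N)^{1/2}$. Replacing $\rho_r$ by
$\rho_0$ thus causes an error of at most
$C(Nb)^{-1/2}\,b\sum_r(1+b|r|)^{-3/2}=O((Nb)^{-1/2})$. By Parseval's identity, for small $b$,
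\[
b\sum_rw(br)^2e^{-\im(\omega-\omega')r}
=2\pi b\int_\Pi\KfT(\omega-\lambda)\KfT(\omega'-\lambda)\,d\lambda
=2\pi\norm{\Kf}_2^2\,\eta(\omega-\omega').
\]
Finally, $\rho_0\,(N/\sum_th_t^2)^2\to\int h^4/(\int h^2)^2=\norm{\Kt}_2^2$.

(iii) The two terms carry the same phase $e^{-\im\omega(s-t-1)}$. By \eqref{eq:w} and the
mean value theorem,
\[
|a^\omega_{s-1,t}-e^{\im\omega}a^\omega_{st}|
\le C\sqrt{b/N}\;\frac{|h_s-h_{s-1}|+b\,h_s}{1+b|s-t|}.
\]
Square this bound and sum over $t$, using $\sum_r(1+b|r|)^{-2}\le C/b$, and then over $s$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:var}]
Define $R$ as the nonnegative square root of
\[
R^2=2\,\C\otimes\C+\sum_{\ell\in\Z^3}\big(|\C_\ell|+|\C_\ell^\dagger|\big).
\]
The series converges in operator norm by (H3). Under \eqref{eq:T} it converges in trace
norm, and then $R\in S_2$.

We first show that, for every finitely supported array $(g_{st})$ in $\HH$,
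\begin{equation}\label{eq:vartime}
\E\Big|\sum_{s,t}\ip{\zeta_{st}}{g_{st}}\Big|^2\le\sum_{s,t}\norm{R\,g_{st}}_2^2 .
\end{equation}
Let $g^\top(\tau,\sigma)=g(\sigma,\tau)$. Expressing fourth moments by cumulants, we obtain
for $g,g'\in\HH$
\begin{equation}\label{eq:four}
\begin{split}
\E\big[\ip{\zeta_{st}}{g}\overline{\ip{\zeta_{s't'}}{g'}}\big]
&=\delta_{ss'}\delta_{tt'}\ip{(\C\otimes\C)g'}{g}
+\delta_{st'}\delta_{ts'}\ip{(\C\otimes\C)g'^{\top}}{g}\\
&\qquad+\ip{\C_{s-t',t-t',s'-t'}\,g'}{g},
\end{split}
\end{equation}
with Kronecker's $\delta$. The singular value decomposition of a compact operator $A$ gives
\[
2\,|\ip{Ag'}{g}|\le\ip{|A|g'}{g'}+\ip{|A^\dagger|g}{g}.
\]
We apply this to each term of \eqref{eq:four}, with $g=g_{st}$ and $g'=g_{s't'}$, and sum.
The map $g\mapsto g^\top$ is unitary and commutes with $\C\otimes\C$, so each of the first
two terms contributes at most $\sum_{s,t}\ip{(\C\otimes\C)g_{st}}{g_{st}}$. In the third
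term, fix the lags $\ell=(s-t',t-t',s'-t')$. As $t'$ varies, no pair occurs twice as
$(s,t)$, and none occurs twice as $(s',t')$. The lags $\ell$ therefore contribute at most
$\sum_{s,t}\ip{(|\C_\ell|+|\C_\ell^\dagger|)g_{st}}{g_{st}}$. This proves \eqref{eq:vartime}.

Now let $Q_n$ be obtained from $Q$ by replacing each $U_i$ and $V_i$ by the $n$-th partial
sum of its Fourier series. The Fourier series of $U_i\C^{1/2}$ and $V_i\C^{1/2}$ converge in
the Hilbert space of square integrable $S_2$-valued functions. By \eqref{eq:iso} and the
Cauchy--Schwarz inequality, it follows that $\E\norm{Q_n-Q}_2\to0$. If $G_{st}$ denote the
Fourier coefficients of $G$, then $Q_n-\E Q_n=\sum_{|s|,|t|\le n}G_{st}\zeta_{st}$. Hence
\eqref{eq:vartime} with $g_{st}=G_{st}^\dagger\phi$, followed by Bessel's inequality for the
function $RG^\dagger\phi$, bounds $\E|\ip{Q_n-\E Q_n}{\phi}|^2$ by the right-hand side of
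\eqref{eq:var}. Fatou's lemma gives the same bound for $Q$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:reduce}]
Write $a_{st}=a^\omega_{st}$ and $\hat a(\lambda,\mu)=\sum_{s,t}a_{st}e^{\im(s\lambda+t\mu)}$.
By \eqref{eq:qf}, $r^{(T)}_{u,\omega}=Q-\E Q$ for a quadratic form $Q$ with symbol $G'+G''$,
where
\begin{align*}
G'_{\lambda,\mu}&=\sum_{s,t}a_{st}\,e^{\im(s\lambda+t\mu)}
\big(\A^{(T)}_{s,\lambda}\otimes\A^{(T)}_{t,\mu}-\A_{u,\lambda}\otimes\A_{u,\mu}\big),\\
G''_{\lambda,\mu}&=\hat a(\lambda,\mu)\,
\big(\A_{u,\lambda}\otimes\A_{u,\mu}-\A_{u,\omega}\otimes\A_{u,-\omega}\big).
\end{align*}
By Lemma \ref{lem:var} and the bounds following it, it suffices to show that
$\norm{G'}_{(p)}$ and $\norm{G''}_{(p)}$ are $O(\delta_T)$.

For $G'$, write $\A^{(T)}_{s,\lambda}=\sum_{j=t_0-1}^s\Delta_{j,\lambda}$ for $s\in\seg$, where
\[
\Delta_{t_0-1,\lambda}=\A_{u,\lambda},\qquad
\Delta_{t_0,\lambda}=\A^{(T)}_{t_0,\lambda}-\A_{u,\lambda},\qquad
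\Delta_{j,\lambda}=\A^{(T)}_{j,\lambda}-\A^{(T)}_{j-1,\lambda}\quad(j>t_0).
\]
By (H2), the numbers $d_j=\sup_\lambda\snorm{\Delta_{j,\lambda}}_p$ are $O(1)$, $O(N/T)$ and
$O(1/T)$ in the three cases, so that $\sum_{j\in\seg}d_j=O(N/T)$. With $j$ and $l$ ranging
over $\{t_0-1\}\cup\seg$, we have
\[
G'_{\lambda,\mu}=\sum_{(j,l)\ne(t_0-1,t_0-1)}
\Big(\sum_{s\ge j,\;t\ge l}a_{st}\,e^{\im(s\lambda+t\mu)}\Big)\,
\Delta_{j,\lambda}\otimes\Delta_{l,\mu}.
\]
The scalar factors in parentheses are uniformly bounded in $L^2(\Pi^2)$ by Parseval's
identity and Lemma \ref{lem:weights}(ii). The triangle inequality yields
\[
\norm{G'}_{(p)}\le C\sum_{(j,l)\ne(t_0-1,t_0-1)}d_j\,d_l=O(N/T).
\]

For $G''$, note that (H2) implies
$\snorm{\A_{u,\lambda}-\A_{u,\omega}}_p\le C|e^{\im\lambda}-e^{\im\omega}|$ for all
$\lambda\in\Pi$, with $C$ depending on $\omega$, and likewise for $-\omega$. Thus
\[
\norm{G''}_{(p)}^2\le C\int_{\Pi^2}|\hat a(\lambda,\mu)|^2
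\big(|e^{\im\lambda}-e^{\im\omega}|^2+|e^{\im\mu}-e^{-\im\omega}|^2\big)\,d\lambda\,d\mu .
\]
The two terms have the same integral, because $|\hat a(\lambda,\mu)|=|\hat a(-\mu,-\lambda)|$.
The function $(e^{\im\lambda}-e^{\im\omega})\hat a(\lambda,\mu)$ has Fourier coefficients
$a_{s-1,t}-e^{\im\omega}a_{st}$, and Lemma \ref{lem:weights}(iii) gives
$\norm{G''}_{(p)}^2=O(N^{-1}+b^2)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:noise}]
The complex conjugate of $\ip{\WT_\omega}{x\otimes y}$ is
$\ip{\WT_{-\omega}}{\bar x\otimes\bar y}$, which is a variable of the same kind. By
multilinearity and the method of moments, it therefore suffices to show that the
covariances of these centered variables tend to \eqref{eq:covW} and that their joint
cumulants of order $k\ge3$ tend to zero.

We use the product theorem for cumulants \citep[Theorem 2.3.2]{Brillinger}: for random
variables $Y_\alpha$, $\alpha\in\{1,\dots,k\}\times\{1,2\}$, with moments of all orders,
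\[
\cum(Y_{11}Y_{12},\dots,Y_{k1}Y_{k2})=\sum_\nu\prod_{P\in\nu}\cum(Y_\alpha:\alpha\in P).
\]
The sum is over the indecomposable partitions $\nu$ of the index set. These are the
partitions for which the following multigraph is connected: its vertices are the blocks of
$\nu$, and its $i$-th edge joins the blocks that contain $(i,1)$ and $(i,2)$.

Let $k\ge2$, and expand a joint cumulant of $k$ of our variables in this way. Since the
noise is centered, only partitions without singletons matter, and these have $m\le k$
blocks. The contribution of such a partition $\nu$ is bounded in modulus by
\[
C\sum_{(t_\alpha)\in\seg^{2k}}\;\prod_{i=1}^k|a_{t_{i1}t_{i2}}|\;
\prod_{P\in\nu}\norm{\cum(\varepsilon_{t_\alpha}:\alpha\in P)}_2 ,
\]
where $|a_{st}|=|a^\omega_{st}|$ is symmetric and does not depend on $\omega$. Choose a rooted
spanning tree of the multigraph. Bound the weights of the $k-m+1$ edges outside the tree by
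$C\sqrt{b/N}$, and then remove the non-root blocks one leaf at a time. Exactly one time
index of a leaf still occurs in a weight. Summing its cumulant over the other indices gives
at most $C$, by (H3). Summing the weight over the remaining index then gives at most
$C\sqrt{b/N}\,b^{-1}\log(Nb)$, by Lemma \ref{lem:weights}(i). At the end, the root
contributes at most $CN$. Altogether we obtain the bound
\[
C\,N\,(b/N)^{k/2}\,\big(b^{-1}\log(Nb)\big)^{m-1}
=C\,b^{\,k-m}\,(Nb)^{1-k/2}\,\log^{m-1}(Nb).
\]
By (H5) this tends to zero unless $k=m=2$.

Hence the cumulants of order $k\ge3$ vanish in the limit, and so does the contribution of the
last term of \eqref{eq:four} to the covariance. As $a^{\omega'}_{ts}=a^{-\omega'}_{st}$, the
first two terms of \eqref{eq:four} contribute
\[
\Big(\sum_{s,t}a^\omega_{st}\,\overline{a^{\omega'}_{st}}\Big)\ip{\C x'}{x}\ip{\C y'}{y}
+\Big(\sum_{s,t}a^\omega_{st}\,\overline{a^{-\omega'}_{st}}\Big)\ip{\C y'}{x}\ip{\C x'}{y},
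\]
which converges to \eqref{eq:covW} by Lemma \ref{lem:weights}(ii).
\end{proof}

\subsection{Proofs of section \ref{sec:counter}}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
Let $L\in\mathbb N$ and $d=4^L$, and let $e_1,\dots,e_d$ be orthonormal in $H$. Take mutually
independent variables $\xi_t$, $\theta_t$ and $\iota_t$, $t\in\Z$, uniformly distributed on
$\{-1,1\}$, $[0,1]$ and $\{1,\dots,d\}$, respectively. Put $\kappa_t=\iota_r$, where $r$
minimizes $\theta_r$ over $t\le r<t+L$, and let
\[
Y_t=\xi_t\,e_{\kappa_t}.
\]
This is a strictly stationary white noise with $\norm{Y_t}_2=1$, and $\kappa_t$ is uniform on
$\{1,\dots,d\}$. The minimizer changes between $t$ and $t+1$ only if the smallest of
$\theta_t,\dots,\theta_{t+L}$ is the first or the last. Hence
\begin{equation}\label{eq:switch}
\PP(\kappa_t\ne\kappa_{t+1})\le2/L.
\end{equation}
If $Y'$ is an independent copy of $Y$, every moment tensor satisfies
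\[
\norm{\E(Y_{t_1}\otimes\dots\otimes Y_{t_m})}_2^2
=\E\prod_{i=1}^m\ip{Y_{t_i}}{Y'_{t_i}}\le\PP(\kappa_{t_1}=\kappa'_{t_1})=4^{-L}.
\]
A cumulant tensor of order $k$ is a fixed linear combination of products of moment tensors,
so its norm is at most $c_k2^{-L}$ with $c_k$ depending only on $k$. By independence, it
vanishes if the ordered time points have a gap of length $L$ or more. Therefore
\begin{equation}\label{eq:cumY}
\sum_{t_1,\dots,t_{k-1}}\norm{\cum(Y_{t_1},\dots,Y_{t_{k-1}},Y_0)}_2
\le c_k\,(2kL)^{k-1}2^{-L}\le c_k',
\end{equation}
where $c_k'$ does not depend on $L$.

Choose $T_n\to\infty$ with $N_{T_n}b_{T_n}\ge64^n$. Let $Y^{(1)},Y^{(2)},\dots$ be independent
processes as above, with $L=nN_{T_n}$ for $Y^{(n)}$, taking values in mutually orthogonal
subspaces of $H$. Then
\[
\varepsilon_t=\sum_{n\ge1}2^{-n}\,Y^{(n)}_t
\]
is a bounded, strictly stationary white noise. The series converges uniformly and cumulants
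of independent summands add, so \eqref{eq:cumY} implies (H3).

Now let $T=T_n$, and let $\xi_t$, $\kappa_t$, $e_j$ and $d$ refer to $Y^{(n)}$. By
\eqref{eq:switch}, with probability at least $1-2/n$ the label $\kappa_t$ takes a single value
$j$ on the segment $\seg$. Since $\sum_ta^\omega_{tt}=\sqrt{Nb}/(2\pi)$, we have on this event
\[
\norm{\ET_{u,\omega}}_2\ge\big|\ip{\ET_{u,\omega}}{e_j\otimes e_j}\big|
=4^{-n}\,\Big|\Big(1-\frac1d\Big)\frac{\sqrt{Nb}}{2\pi}
+\sum_{s\ne t}a^\omega_{st}\,\xi_s\xi_t\Big| .
\]
The last sum has second moment at most $2\sum_{s,t}|a^\omega_{st}|^2\le C$, whereas
$\sqrt{Nb}\ge8^n$ and $d\ge4$. The right-hand side thus tends to infinity in probability.
\end{proof}

\end{document}
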